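# The Bias of Laplace Learning Is Not Local: A Sharp Radius for Corrections at Very Low Label Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

With very few labels, Laplace learning returns a large constant plus a small informative term. Calder, Cook, Thorpe and Slepčev identified the constant with a degree-weighted average of the labels, which motivated Poisson learning. We determine how far local corrections of this kind can go. We work with a fixed set of labels and a random geometric graph on $n$ points of the flat torus, in dimension $d\ge3$ and above the connectivity scale. A correction of radius $r$, where $r$ is at least the graph bandwidth, sees the data within distance $r$ of the labels. It may reweight the edges there, soften the constraints, and rescale and shift the scores. If $r\ll n^{-1/(3d-4)}$, then with high probability every such correction loses a whole class away from the labels, even when it knows the density. The exponent is sharp. For an unknown density in a Hölder ball $C^\beta$ there is a second threshold. If $\beta<d-2$, no radius tending to zero suffices in the worst case. If $\beta>d-2$, the radius needed for a known density suffices up to a logarithmic factor.

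## 1 Introduction

Graph-based semi-supervised learning spreads a few labels over a large unlabeled data set. The standard method, Laplace learning (Zhu et al., 2003), uses the harmonic extension of the labels. When labels are scarce, this extension is almost constant outside narrow spikes (Nadler et al., 2009; Slepčev & Thorpe, 2019; Calder et al., 2020b). The Weighted Nonlocal Laplacian (WNLL) of Shi et al. (2017) responds by strengthening the edges at the labels. Calder & Slepčev (2020) showed that it also flattens as the data set grows, and obtained a nonconstant limit from singular weights that extend to a fixed distance.

Convergence to a constant does not settle the classification problem, since the constant can be subtracted. Calder et al. (2020a) used a random walk heuristic to identify it as $\bar y_{\rm w}$, the average of the labels weighted by their degrees. Subtracting $\bar y_{\rm w}$ raised their MNIST accuracy at one label per class from 16% to 85.9%. They argued that the remainder approximately solves a Poisson equation, and proposed Poisson learning, which solves such an equation under a global mean-zero condition. Bungert et al. (2024) proved a continuum limit for Poisson learning. Nguyen (2022) compares the two methods in terms of offsets, and Mai & Couillet (2018) study a related bias when the dimension grows with the sample size.

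The formula $\bar y_{\rm w}$ uses only the edges at the labels. To our knowledge, it has not been determined whether this formula, or any refinement that looks further from the labels, is accurate at the scale of the informative term.

This paper answers the question for random geometric graphs on the torus in dimension $d\geq 3$. We first compute the bias left after subtracting $\bar y_{\rm w}$, and find that it generically still dominates. The main result is a lower bound for all variants of Laplace learning that reweight, soften, rescale or shift using data within distance $r$ of the labels. They fail if $nr^{3d-4}\to0$. A successful variant must therefore see on the order of $n^{(2d-4)/(3d-4)}$ vertices, even when the degrees are polylogarithmic. We give a matching construction, and locate a second threshold in the smoothness of an unknown density.

The closest result of this type that we know is that of von Luxburg et al. (2010; 2014). They showed that effective resistance is governed to leading order by two degrees, and proposed subtracting that term. Our estimates apply to their correction too (Remark 2.5).

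Section 2 describes the bias from the random walk and variational viewpoints and states the lower bound. Section 3 gives the matching construction. All proofs are in Appendix A.

## 2 Local corrections of Laplace learning

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge3$. Fix distinct points $\Gamma=\{z_1,\dots,z_m\}$ with labels $y_j\in\{\mathbf e_1,\dots,\mathbf e_k\}$, where $k\ge2$ and every class occurs. Write $|x|_\Gamma=\operatorname{dist}(x,\Gamma)$. The vertex set $X$ consists of $\Gamma$ and $n$ independent samples from a continuous positive density $\rho$.

Let $\eta\geq0$ be a smooth radial function on $\mathbb R^d$, supported in the unit ball, with $\eta(0)>0$ and $\int\eta=1$. The weights are $w_{xy}=\varepsilon^{-d}\eta((x-y)/\varepsilon)$ for $x\ne y$, and $w_{xx}=0$. We always assume
$$\varepsilon=\varepsilon_n\to0,\qquad n\varepsilon^d/\log n\to\infty. \tag{2.1}$$
Let $d_j=\sum_xw_{z_jx}$ and
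$$\mathcal E(v,\varphi)=\frac1{2n^2\varepsilon^2}\sum_{x,y\in X}w_{xy}(v(x)-v(y))\cdot(\varphi(x)-\varphi(y)),\qquad \mathcal E(v)=\mathcal E(v,v).$$
Laplace learning minimizes $\mathcal E(u)$ over $u:X\to\mathbb R^k$ subject to $u(z_j)=y_j$.

Let $\varepsilon\le r=r_n\to0$. The *local data* are the labels and the positions of the vertices with $|x|_\Gamma\le r$. A *correction of radius $r$* is a measurable rule, which may depend on $n$, that selects from the local data:

- symmetric weights $\tilde w_{xy}\ge0$, positive wherever $w_{xy}>0$, and equal to $w_{xy}$ unless $x$ and $y$ both lie within distance $r$ of the same label;
- fidelity parameters $\lambda_j\in(0,\infty]$, where $\infty$ means a hard constraint;
- scales $s_1,\dots,s_k>0$ and a shift $b\in\mathbb R^k$.

With $\tilde{\mathcal E}$ the energy for $\tilde w$, it computes
$$u=\operatorname*{arg\,min}_{v}\Big\{\tilde{\mathcal E}(v)+\sum_j\lambda_j|v(z_j)-y_j|^2\Big\},\qquad \ell(x)=\operatorname*{arg\,max}_i\{s_iu_i(x)-b_i\}. \tag{2.2}$$
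Laplace learning with hard or soft constraints, WNLL, and the shift by $\bar y_{\rm w}=\sum_jd_jy_j/\sum_jd_j$ are all corrections of radius $\varepsilon$.

For $\delta>0$, let $\mathrm{Lost}_\delta$ be the event that some class is assigned to no vertex with $|x|_\Gamma\ge\delta$. For two classes, this means that the classification is constant there.

### 2.1 Random walk interpretation

Heuristically, a walker started far from $\Gamma$ is absorbed at $z_j$ with probability proportional to $d_j$ times the chance of escaping from $z_j$. The formula $\bar y_{\rm w}$ takes this chance to be one. The chance of a quick return is in fact about $\Theta/(\rho(z_j)n\varepsilon^d)$, where
$$\Theta=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\hat\eta^{\,2}}{1-\hat\eta}\in(0,\infty).$$
This is small, but the informative part of $u$ has size $1/(n\varepsilon^2)$, which is smaller.

Put $\bar y=\frac1m\sum_jy_j$ and $\bar y_\rho=\sum_j\rho(z_j)y_j/\sum_j\rho(z_j)$.

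**Theorem 2.1.** *Let $u$ be the solution of Laplace learning. For every $\delta>0$,*
$$\max_{|x|_\Gamma\ge\delta}\Big|\,n\varepsilon^d\big(u(x)-\bar y_{\rm w}\big)-\frac{m\Theta}{\sum_j\rho(z_j)}(\bar y_\rho-\bar y)\Big|\to0\quad\text{in probability.}$$

Suppose $\bar y_\rho-\bar y$ has a unique largest coordinate. Then the shifted decision gives that class to every vertex with $|x|_\Gamma\geq\delta$, with probability tending to one, for every bandwidth satisfying (2.1). If the classes have equally many labels, this is the same class that wins without the shift.

### 2.2 Variational interpretation

Fix $r_0>0$ so small that the balls $B(z_j,2r_0)$ are disjoint and have total mass at most $1/2$ under each density considered. Let $B_j=B(z_j,r_0)$, and define
$$R_j=\frac1{\lambda_j}+\max_{\varphi=0\text{ off }B_j}\big\{2\varphi(z_j)-\tilde{\mathcal E}(\varphi)\big\},\qquad \pi_j=\frac{1/R_j}{\sum_l1/R_l}. \tag{2.3}$$
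The maximum, taken over scalar functions, is the effective resistance between $z_j$ and the complement of $B_j$. These numbers determine the bias up to the size of the informative term.

**Proposition 2.2.** *There is a constant $C$ such that, with probability tending to one, the following holds for every correction of radius $r$ and every $V\in\mathbb R^m$. Let $U$ be the scalar minimizer in (2.2) with $V_j$ in place of $y_j$, and put $N=\sum_j(\max V-V_j)/R_j$. Then*
$$\Big|U(x)-\sum_j\pi_jV_j\Big|\le CN\,|x|_\Gamma^{2-d}\qquad\text{for }|x|_\Gamma\ge Cr .$$

### 2.3 The lower bound

Proposition 2.2 suggests that a correction must predict the resistances up to a bounded error. The shell at distance about $t$ from $z_j$ contributes about $t^{2-d}$ to $R_j$. It holds about $nt^d$ points, so its contribution should fluctuate by
$$t^{2-d}(nt^d)^{-1/2}=(nt^{3d-4})^{-1/2}.$$
A change of density of bounded $C^\beta$ norm can alter the same contribution by $t^{\beta+2-d}$. A correction of radius $r\ll t$ sees neither effect.

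Let $\mathcal D_\beta$ be the set of probability densities with Hölder norm $\|\rho-1\|_{C^\beta}\le1/2$.

**Theorem 2.3.** *Take any sequence of corrections of radius $r$, with $\varepsilon\le r\to0$, and fix $\delta>0$.*

*(a) Fix $\rho$, on which the corrections may depend. If $nr^{3d-4}\to0$, then $\mathbb P_\rho(\mathrm{Lost}_\delta)\to1$.*

*(b) If the corrections do not depend on $\rho$ and $0<\beta<d-2$, then $\sup_{\rho\in\mathcal D_\beta}\mathbb P_\rho(\mathrm{Lost}_\delta)\to1$, however slowly $r\to0$.*

*If $\tilde w=w$ and all constraints are hard, both statements hold for the stronger event that a single class receives every vertex with $|x|_\Gamma\ge\delta$.*

Since $3d-4>d$, the hypothesis of (a) is compatible with (2.1) in every dimension $d\ge3$. The theorem rests on the following statement that resistances cannot be predicted locally.

**Proposition 2.4.** *Fix $M$ and a sequence of corrections of radius $r$. For each $j$, let $I_j$ be a union of at most $M$ intervals of length at most $M$, determined measurably by the local data and $(R_l)_{l\ne j}$. Let $\mathcal B$ be the event that $R_j\in I_j$ for some $j$.*

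*(a) If $nr^{3d-4}\to0$, then $\mathbb P_\rho(\mathcal B)\to0$.*

*(b) If $0<\beta<d-2$ and none of these rules depends on $\rho$, then $\inf_{\rho\in\mathcal D_\beta}\mathbb P_\rho(\mathcal B)\to0$.*

The proof perturbs the sampling law, in the spirit of Le Cam's method and of Chatterjee (2019), and uses a quantitative form of Rayleigh monotonicity.

**Remark 2.5.** Take $m=2$, the original weights and hard constraints, and let $\mathrm{Res}$ be the effective resistance between $z_1$ and $z_2$ for the conductances $w_{xy}$. Estimate (A.6) gives $n^2\varepsilon^2\mathrm{Res}=R_1+R_2+O(1)$. By (A.10) and (A.12),
$$n^2\varepsilon^d\Big(\mathrm{Res}-\frac1{d_1}-\frac1{d_2}\Big)\to\Theta\big(\rho(z_1)^{-2}+\rho(z_2)^{-2}\big)\quad\text{in probability.}$$
Thus the amplified commute distance of von Luxburg et al. (2010) again depends, to leading order, only on the two local densities. By Proposition 2.4(a), if $nr^{3d-4}\to0$, no function of the local data can be subtracted from $\mathrm{Res}$ to leave a remainder of order $1/(n^2\varepsilon^2)$.

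## 3 A bias correction algorithm

We now show that a shift alone attains both thresholds. Let $\nu(v)$ be the average of $v$ over the vertices outside $\bigcup_jB_j$. For a vertex set $X\supset\Gamma$, put $\bar u(X)=\nu(u)$, where $u$ solves Laplace learning on $X$. Set $\bar u(X)=0$ if the graph is disconnected or the average is over an empty set. By the maximum principle, $|\bar u(X)|\le1$.

**Algorithm 1 (LocalShift).** The input is the local data and a density $\hat\rho$.

1. Let $n'$ be $n$ minus the number of observed samples.
2. Form $X'$ from the observed vertices and $n'$ independent samples from $\hat\rho$ conditioned on $\{|x|_\Gamma>r\}$.
3. Return $b=\mathbb E\,\bar u(X')$, the expectation being over Step 2.

We use this shift with $\tilde w=w$, $\lambda_j=\infty$ and $s_i=1$. For comparison, let $p$ solve the degree-weighted Poisson equation of Calder et al. (2020a, Section 2.3), with the normalization $\nu(p)=0$:
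$$\sum_yw_{xy}(p(x)-p(y))=\sum_jd_j(y_j-\bar y_{\rm w})\mathbf 1_{x=z_j}.$$

**Theorem 3.1.** *There are constants $C_*,\delta_0,c_0>0$ such that the following hold when $C_*\varepsilon\le r\to0$.*

*(a) If $\hat\rho=\rho$ and $nr^{3d-4}\to\infty$, then for every $\delta>0$,*
$$n\varepsilon^2\max_{|x|_\Gamma\ge\delta}|u(x)-b-p(x)|\to0\quad\text{in probability.}$$
*With probability tending to one, each class is assigned to at least $c_0n$ vertices with $|x|_\Gamma\ge\delta_0$.*

*(b) If $\beta>d-2$ and $nr^{3d-4}/\log^2n\to\infty$, there is an estimator $\hat\rho$, computed from the local data, for which the last assertion holds uniformly over $\rho\in\mathcal D_\beta$.*

The purpose of Algorithm 1 is to establish sharpness. If the whole graph may be used, the proof shows that the simple global shift $b=\bar u(X)$ satisfies the conclusions of (a) under (2.1) alone.

## 4 Conclusion

In our setting, removing a constant does repair Laplace learning. However, that constant cannot be found within distance $o(n^{-1/(3d-4)})$ of the labels, and reweighting or softening within that distance does not help. This gives a reason for using a global normalization, as Poisson learning does. The results are asymptotic, so they do not conflict with the gains observed on finite, strongly clustered data sets. We have not treated curved manifolds or the boundary cases $nr^{3d-4}\asymp1$ and $\beta=d-2$.

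# Appendix A. Proofs

Let $\mathcal D$ be $\{\rho\}$ or $\mathcal D_\beta$, as appropriate. This set is convex and equicontinuous, with uniform positive upper and lower bounds. Constants, including those in $\lesssim$, depend only on $d,k,\eta,\Gamma,r_0,\mathcal D$. Throughout, $n$ is large.

## A.1 Estimates on regular point clouds

Fix a small $\vartheta>0$, and partition $\mathbb T$ into congruent cubes $Q$ of side between $\vartheta\varepsilon/2$ and $\vartheta\varepsilon$. Call a finite set $X\supset\Gamma$ *regular* if, for some $\rho\in\mathcal D$,
$$\Big|\#(X\cap Q)-n\int_Q\rho\Big|\le\vartheta n\int_Q\rho\qquad\text{for all }Q.$$
By (2.1) and Chernoff's inequality, our sample is regular with probability at least $1-n^{-10}$, uniformly over $\mathcal D$. So is an independent or Poisson sample whose density is $(1+o(1))\rho$ uniformly. In this subsection $X$ is regular. We take $\vartheta$ small enough that all estimates also hold with counting tolerance $2\vartheta$.

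Divide each cube into cells of equal volume, one for each of its vertices. Let $Tx$ be the vertex whose cell contains $x$, and identify a graph function $v$ with $v\circ T$. Put $\rho_X=\#(X\cap Q)/(n|Q|)$ on $Q$, and
$$Dv(x,\xi)=\frac{v(x+\varepsilon\xi)-v(x)}\varepsilon,\qquad Lv(x)=\frac1{n\varepsilon^2}\sum_yw_{xy}(v(x)-v(y)),$$
$$K(x,\xi)=\tfrac12\rho_X(x)\rho_X(x+\varepsilon\xi)\,\eta\Big(\frac{T(x+\varepsilon\xi)-Tx}\varepsilon\Big)\mathbf 1_{|\xi|\le2}.$$
Then
$$\iint K\,Dv\,D\varphi\,d\xi\,dx=\int\rho_X\,\varphi\,Lv\,dx,\qquad \big|K-\tfrac12\rho(x)^2\eta(\xi)\big|\lesssim\vartheta. \tag{A.1}$$
The identity follows from symmetry in the two endpoints, so it holds for every $\varphi\in L^2(\mathbb T)$. For graph functions $\varphi$, both sides equal $\mathcal E(v,\varphi)$. The graph is connected, and the degree of $x$ is $n(\rho(x)+O(\vartheta))$.

Let $\|Dv\|_{q,A}$ be the $L^q$ norm on $A\times\{|\xi|\le3\}$, and let $A^+$ be the $3\varepsilon$-neighborhood of $A$. Fix a smooth radial mollifier $\omega$ supported in $B(0,3)$ and positive on $\overline{B(0,2)}$. We have
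$$\|Dv\|_{2,A}^2\lesssim\int_{A^+}\!\int K|Dv|^2,\qquad \|\nabla(v*\omega_\varepsilon)\|_{L^q(A)}+\frac1\varepsilon\|v-v*\omega_\varepsilon\|_{L^q(A)}\lesssim\|Dv\|_{q,A}. \tag{A.2}$$
For the first bound, split $\xi$ into a fixed number of equal steps, short enough that $K\gtrsim1$ on each. The second follows from $\int\nabla\omega=0$, $\int\omega=1$ and Hölder's inequality.

The next lemma adapts the perturbation argument of Meyers (1963).

**Lemma A.1.** *There are $C_0,t_0>0$ such that, if $C_0\varepsilon\le t\le t_0$ and $Lv=f$ at the vertices of $B(x_0,t)$, then*
$$\sup_{B(x_0,t/2)}|v|+t^{1-d/4}\|Dv\|_{4,B(x_0,t/2)}\lesssim t^{-d/2}\|v\|_{L^2(B(x_0,t))}+t^2\sup|f|.$$

*Proof.* Rescale to the unit ball, so that the bandwidth is $h=\varepsilon/t$, and normalize the right side to one. We pass to smaller concentric balls a fixed number of times, always keeping the radius above $1/2$. For large $C_0$, the gaps between them exceed $10h$.

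For a smooth cutoff $\zeta$,
$$|D(\zeta v)|^2=Dv\,D(\zeta^2v)+v(x)v(x+h\xi)|D\zeta|^2. \tag{A.3}$$
With (A.1) and (A.2), this gives Caccioppoli's inequality, which bounds $Dv$ in $L^2$ on a smaller ball.

Suppose $v$ and $Dv$ are bounded in $L^p$ on one ball, where $p\ge2$. Let $q>p$ satisfy $1/p-1/q<1/d$. Solving the equation at a vertex for the value at that vertex gives $|v|\lesssim|v|*\omega_h+h^2$. By (A.2), $|v|*\omega_h$ is bounded in $W^{1,p}$. Sobolev's embedding therefore bounds $v$ in $L^q$ on a smaller ball. This includes $q=\infty$ when $p>d$.

Now let $q<\infty$, take $\zeta$ supported well inside that ball, and put $v_1=\zeta v$ and $K_0=\frac12\rho(x_0)^2\eta$. Let $\bar v$ be the average of $v$ at $x$ and $x+h\xi$. The product rule $D(\zeta v)=\bar\zeta Dv+\bar vD\zeta$ and (A.1) give
$$\iint K_0\,Dv_1D\varphi=\iint F\,D\varphi+\int f_1\varphi$$
for all test functions on $\mathbb R^d$, where
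$$F=(K_0-K)Dv_1+K\bar v\,D\zeta,\qquad f_1=\rho_Xf\zeta-\int K\,D\zeta\,Dv\,d\xi.$$
Equivalently,
$$\rho(x_0)^2h^{-2}(v_1-\eta_h*v_1)=g:=D^*F+f_1.$$

The function $\hat\psi(\kappa)=|\kappa|^2\hat\eta(\kappa)/(1-\hat\eta(\kappa))$ is Schwartz. Indeed, $\hat\eta$ is Schwartz, it is less than one away from the origin, and $1-\hat\eta$ is an analytic function of $|\kappa|^2$ with a simple zero at the origin. Taking Fourier transforms gives
$$\rho(x_0)^2v_1=h^2g+\psi_h*(-\Delta)^{-1}g.$$
The operators $hD$ and $hD^*$ are bounded in $L^q$, and $\|D\varphi\|_q\lesssim\|\nabla\varphi\|_q$. Also $D^*F=-\operatorname{div}F_1$, where $F_1(x)=\int\int_0^1F(x-\sigma h\xi,\xi)\,\xi\,d\sigma\,d\xi$ satisfies $\|F_1\|_q\lesssim\|F\|_q$.

The Calderón–Zygmund and Hardy–Littlewood–Sobolev inequalities (Stein, 1970) state that
$$\|\nabla\Delta^{-1}\operatorname{div}F_1\|_q\lesssim\|F_1\|_q,\qquad\|\nabla\Delta^{-1}f_1\|_q\lesssim\|f_1\|_{q_*},\quad \tfrac1{q_*}=\tfrac1q+\tfrac1d.$$
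Here $1<q_*<p$ and $f_1$ is supported in the unit ball. Hence
$$\|Dv_1\|_q\lesssim\|F\|_q+h\|f_1\|_q+\|f_1\|_p\lesssim\sup_{|x|\le1}|K-K_0|\;\|Dv_1\|_q+1.$$
In the last step we used that $hDv$ is bounded in $L^q$ because $v$ is. For small $\vartheta$ and $t_0$ the first term is absorbed, which bounds $Dv$ in $L^q$ on a smaller ball.

Finitely many steps reach $q=2d>4$, and one more gives the supremum bound. ∎

Fix any admissible weights $\tilde w$ of radius $r$. Define $G_j$ by
$$\tilde{\mathcal E}(G_j,\varphi)=\varphi(z_j)-\nu(\varphi)\ \text{ for all }\varphi,\qquad\nu(G_j)=0.$$
Let $g_j$ be the maximizer in (2.3). It vanishes off $B_j$, and $\tilde{\mathcal E}(g_j,\varphi)=\varphi(z_j)$ for all $\varphi$ vanishing off $B_j$. Thus $g_j\ge0$ and $R_j=1/\lambda_j+g_j(z_j)$.

**Lemma A.2.** *For $|x|_\Gamma\ge Cr$ and $t\ge Cr$, with constants independent of $\tilde w$,*
$$|G_j(x)|\lesssim|x|_\Gamma^{2-d},\qquad\|DG_j\|^4_{4,\{t\le|\cdot|_\Gamma\le2t\}}\lesssim t^{4-3d}. \tag{A.4}$$

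*Proof.* Let $8r\le t\le r_0/10$ and $\Omega_t=\{|x|_\Gamma\ge t\}$. We claim that
$$\|\varphi\|_{L^2(A)}\lesssim t\,\tilde{\mathcal E}(\varphi)^{1/2}\qquad\text{if }\nu(\varphi)=0,\quad A\subset\Omega_t,\quad|A|\lesssim t^d. \tag{A.5}$$
On $\Omega_t$, estimate (A.2) involves only unchanged edges. The Sobolev–Poincaré inequality holds on $\Omega_t$ uniformly in $t$, because the constant for extending a function into the holes with controlled Dirichlet energy is scale invariant. So for some number $a$,
$$\|\varphi*\omega_\varepsilon-a\|_{L^{2d/(d-2)}(\Omega_t)}+\varepsilon^{-1}\|\varphi-\varphi*\omega_\varepsilon\|_{L^2(\Omega_t)}\lesssim\tilde{\mathcal E}(\varphi)^{1/2}.$$
The average $\nu$ has a bounded density supported in $\Omega_t$, so $|a|\lesssim\tilde{\mathcal E}(\varphi)^{1/2}$. Hölder's inequality gives (A.5). When $\tilde w=w$, the same argument applies with $\mathbb T$ in place of $\Omega_t$, for every $t\geq\varepsilon$.

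Given $x$, let $t=c|x|_\Gamma$, with $c\leq 1/10$ a constant so small that always $t\le\min(t_0,r_0/10)$. Let $f$ equal $G_j$ at the vertices of $B(x,2t)$ and zero elsewhere, and put $\|f\|^2=\frac1n\sum_X f^2$. Solve
$$\tilde{\mathcal E}(v,\varphi)=\frac1n\sum_Xf\,(\varphi-\nu(\varphi))\ \text{ for all }\varphi,\qquad\nu(v)=0.$$
Testing with $G_j$ gives $v(z_j)=\|f\|^2$. Testing with $v$ and using (A.5) gives $\tilde{\mathcal E}(v)^{1/2}\lesssim t\|f\|$.

The function $v$ is harmonic for $\tilde w$ in $B(z_j,5t)$. For $3t\le|y-z_j|\le4t$, Lemma A.1 on $B(y,t)$ and (A.5) give $|v(y)|\lesssim t^{2-d/2}\|f\|$. The maximum principle carries this bound to $z_j$, whatever the weights near $z_j$ are. Thus $\|f\|\lesssim t^{2-d/2}$.

Since $|LG_j|\lesssim1$ on $B(x,t)$, Lemma A.1 gives $|G_j(x)|\lesssim t^{2-d}$ and $\|DG_j\|^4_{4,B(x,t/2)}\lesssim t^{4-3d}$. Each shell is covered by boundedly many such balls. ∎

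The difference $G_j-g_j$ is harmonic in every $B_l$ and bounded outside their union. Also, a Lipschitz cutoff between $B(z_j,2r)$ and $B(z_j,3r)$ has energy $\lesssim r^{d-2}$, and we may use its multiples in (2.3). Consequently
$$|G_j-g_j|\lesssim1\ \text{ on }X,\qquad R_j\gtrsim r^{2-d}. \tag{A.6}$$

**Lemma A.3.** *Let $Cr\le t\le r_0/10$, and let $A_t$ be the set of vertices with $t\le|y-z_j|\le2t$. Put*
$$e(y)=\frac1{2n^2\varepsilon^2}\sum_xw_{xy}(g_j(x)-g_j(y))^2.$$
*Then*
$$\sum_{A_t}e(y)\lesssim t^{2-d},\qquad\sum_{A_t}\sqrt{e(y)}\gtrsim t\sqrt n. \tag{A.7}$$
*Moreover, $g_j\gtrsim t^{2-d}$ at $\gtrsim nt^d$ vertices with $t/2\le|y-z_j|\le3t$.*

*Proof.* On the larger shell, $0\le g_j\lesssim t^{2-d}$ by (A.4) and (A.6). Identity (A.3), applied on the graph, gives
$$\sum_{A_t}e(y)\lesssim\frac1{nt^2}\sum_{t/2\le|y-z_j|\le3t}g_j(y)^2\lesssim t^{2-d}. \tag{A.8}$$
Let $\varphi$ be a $3/t$-Lipschitz cutoff between $B(z_j,4t/3)$ and $B(z_j,5t/3)$. Every edge on which $\varphi$ varies has both endpoints in $A_t$. By Cauchy–Schwarz at each vertex,
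$$1=\tilde{\mathcal E}(g_j,\varphi)\lesssim(nt^2)^{-1/2}\sum_{A_t}\sqrt{e(y)}.$$
This proves (A.7). Since $\#A_t\lesssim nt^d$, it also gives $\sum_{A_t}e(y)\gtrsim t^{2-d}$. By (A.8), the mean of $g_j^2$ over the larger shell is then $\gtrsim t^{4-2d}$. Together with the pointwise upper bound, this proves the last assertion. ∎

## A.2 Proofs for Sections 2.1 and 2.2

*Proof of Proposition 2.2.* Let $X$ be regular. The optimality conditions provide $q\in\mathbb R^m$ with
$$\tilde{\mathcal E}(U,\varphi)=\sum_jq_j\varphi(z_j),\qquad\sum_jq_j=0,\qquad V_j=U(z_j)+q_j/\lambda_j.$$
Thus $U=\nu(U)+\sum_jq_jG_j$. Write $|q|_1=\sum_j|q_j|$ and $\bar V=\sum_j\pi_jV_j$. By (A.6),
$$V_j=\nu(U)+R_jq_j+O(|q|_1).$$
Average this with weights $\pi_j$ and use $\sum_j\pi_jR_jq_j=0$. We obtain
$$\nu(U)=\bar V+O(|q|_1),\qquad q_j=\frac{V_j-\bar V+O(|q|_1)}{R_j}. \tag{A.9}$$
Now $\sum_j|V_j-\bar V|/R_j\le2N$, and $\sum_j1/R_j\lesssim r^{d-2}\to0$. Hence $|q|_1\le4N$, and (A.4) completes the proof. ∎

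For the rest of this subsection, let $\tilde w=w$ and $\lambda_j=\infty$, so that we may take $r=\varepsilon$. Put $\mu_j(\varphi)=d_j^{-1}\sum_xw_{z_jx}\varphi(x)$ and $g_j'=g_j-(n^2\varepsilon^2/d_j)\mathbf 1_{z_j}$. Then $\mathcal E(g'_j,\varphi)=\mu_j(\varphi)$ for all $\varphi$ vanishing off $B_j$. The choice $\varphi=\mathbf 1_{z_j}$ gives $g_j'(z_j)=\mu_j(g_j')$. Therefore
$$R_j=\frac{n^2\varepsilon^2}{d_j}+Q_j,\qquad Q_j=\max_{\varphi=0\text{ off }B_j}\{2\mu_j(\varphi)-\mathcal E(\varphi)\}. \tag{A.10}$$
The version of (A.5) on the whole torus gives $|\mu_j(\varphi)|\lesssim\varepsilon^{1-d/2}\mathcal E(\varphi)^{1/2}$. So $0\le Q_j\lesssim\varepsilon^{2-d}$ and $R_j\asymp n\varepsilon^2$.

Applying (A.9) to each coordinate of the Laplace learning solution, we find on every regular $X$ that
$$u=\bar u(X)+\sum_jq_jG_j,\qquad n\varepsilon^2q_j=\frac{d_j}n(y_j-\bar y_{\rm w})+O\Big(\frac1{n\varepsilon^d}\Big), \tag{A.11}$$
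where now $q_j\in\mathbb R^k$.

*Proof of Theorem 2.1.* We first show that
$$\varepsilon^{d-2}Q_j\to\Theta/\rho(z_j)^2\quad\text{in probability.} \tag{A.12}$$
On $L^2(\mathbb R^d)$ define
$$J(\Phi)=2\int\eta\Phi-\frac{\rho(z_j)^2}2\iint\eta(x-y)(\Phi(x)-\Phi(y))^2\,dx\,dy.$$
By Plancherel's theorem, $\sup J=\Theta/\rho(z_j)^2$. By continuity, the supremum over $C_c^\infty$ is the same.

Suppose a graph function $\varphi$ is supported in $B(z_j,\Lambda\varepsilon)$, and $\Phi=\varepsilon^{d-2}\varphi(z_j+\varepsilon\,\cdot)$ has $L^2$ norm at most $\Lambda'$. By (A.1) and the degree estimate,
$$\varepsilon^{d-2}\big(2\mu_j(\varphi)-\mathcal E(\varphi)\big)=J(\Phi)+O_{\Lambda,\Lambda'}\big(\vartheta+(n\varepsilon^d)^{-1/2}\big).$$
The last term accounts for the cell of $z_j$, which $\mu_j$ omits. The sample is regular with high probability for each fixed $\vartheta$. Restricting rescaled $C_c^\infty$ functions to the graph, and letting $\vartheta\to0$ after $n\to\infty$, proves the lower bound in (A.12).

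For the upper bound, take $\varphi=(g_j'-C(\Lambda\varepsilon)^{2-d})_+$ with $\Lambda$ large. It is supported in $B(z_j,\Lambda\varepsilon)$ by (A.4) and (A.6). Also,
$$\mathcal E(\varphi)\le Q_j,\qquad 2\mu_j(\varphi)-\mathcal E(\varphi)\ge Q_j-2C(\Lambda\varepsilon)^{2-d}.$$
By (A.5), $\|\Phi\|_2\lesssim\Lambda$. Let $n\to\infty$, then $\vartheta\to0$, then $\Lambda\to\infty$. This proves (A.12).

Since $d_j/n\to\rho(z_j)$, (A.10) and (A.12) give $n^2\varepsilon^2/R_j=d_j-(\Theta+o(1))\varepsilon^{-d}$ in probability. Using $\sum_jd_j(y_j-\bar y_{\rm w})=0$, we obtain
$$\sum_j\pi_j(y_j-\bar y_{\rm w})=\frac{-\Theta\sum_j(y_j-\bar y_\rho)+o(1)}{n\varepsilon^d\sum_j\rho(z_j)}.$$
For $|x|_\Gamma\geq\delta$, Proposition 2.2 gives $|u(x)-\sum_j\pi_jy_j|\lesssim\delta^{2-d}/(n\varepsilon^2)$. This is $o(1/(n\varepsilon^d))$ because $d\geq3$. ∎

## A.3 Proofs for Section 2.3

*Proof of Proposition 2.4.* We regard $\mathcal B$ as not occurring if some resistance is infinite. In case (b), take the base density to be $\rho=1$.

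*Step 1: a family of intensities.* Choose $t=t_n\to0$ and $a=a_n\to0$ with
$$t/r\to\infty,\qquad at^{2-d}\to\infty,\qquad ant^d\to\infty. \tag{A.13}$$
In case (a) we also require $a^2nt^d\to0$. For this, choose $t\gg r$ with $nt^{3d-4}\to0$, and let $a(nt^d)^{1/2}$ tend to zero slowly enough. In case (b) we instead require $at^{-\beta}\to0$. For this, take $t=\max(\sqrt r,n^{-1/(2d)})$ and $a=t^{\beta'}$ with $\beta<\beta'<d-2$.

Let $0\le\chi\le1$ be smooth, equal to one on $\{1\le|x|\le2\}$ and supported in $\{1/2<|x|<3\}$. Fix a positive integer $P$. For $\tau\in\{0,\dots,P\}^m$ put
$$\rho_\tau(x)=\rho(x)\Big(1+\frac aP\sum_j\tau_j\,\chi\Big(\frac{x-z_j}t\Big)\Big).$$
Let $X_\tau$ be $\Gamma$ together with a Poisson process of intensity $n\rho_\tau$. Couple these by projecting the points of one unit-rate process on $\mathbb T\times[0,\infty)$ that lie below the graph of $n\rho_\tau$.

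All the $X_\tau$ have the same local data, and hence the same correction. With probability tending to one they are all regular. The resistance $R_j$ depends on $\tau$ only through $\tau_j$, and we write it as $R_j(\tau_j)$.

*Step 2: consecutive resistances are far apart.* Condition on a regular $X_\tau$ with $\tau_j\ge1$. Lowering $\tau_j$ by one deletes vertices independently. Each vertex of $A_t$ is deleted with the same probability $\theta\in[a/(2P),a/P]$. Let $S$ be the set of deleted vertices in $A_t$.

Use the restriction of $g_j$ as a competitor in (2.3) for the smaller graph. The sum $\sum_Se(y)$ is at most the energy on the deleted edges, so
$$R_j(\tau_j-1)-R_j(\tau_j)\ge\sum_Se(y)\ge\frac1{\#S}\Big(\sum_S\sqrt{e(y)}\Big)^2$$
whenever $S$ is nonempty. By (A.7), $\sum_S\sqrt{e(y)}$ has conditional mean $\gtrsim\theta t\sqrt n$ and variance $\lesssim\theta t^{2-d}$. The ratio of the variance to the squared mean is $\lesssim1/(\theta nt^d)\to0$. Likewise $\#S\lesssim\theta nt^d$ with probability tending to one. Thus, with probability tending to one,
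$$R_j(\tau_j-1)-R_j(\tau_j)\gtrsim\frac{\theta^2t^2n}{\theta nt^d}=\theta t^{2-d}\to\infty. \tag{A.14}$$
This holds simultaneously for the finitely many pairs $(j,\tau_j)$.

*Step 3: averaging.* If the other coordinates of $\tau$ are fixed, $I_j$ does not depend on $\tau_j$. On the event (A.14), at most $M$ of the $P+1$ values $R_j(\tau_j)$ lie in $I_j$. Therefore
$$\frac1{(P+1)^m}\sum_\tau\mathbb P(X_\tau\in\mathcal B)\le\frac{mM}{P+1}+o(1). \tag{A.15}$$
In case (a), the Hellinger affinity between the laws of $X_\tau$ and $X_0$ is
$$\exp\Big(-\frac n2\int(\sqrt{\rho_\tau}-\sqrt\rho)^2\Big)\ge\exp(-Ca^2nt^d)\to1.$$
Their total variation distance thus tends to zero, and the bound in (A.15) holds for $\mathbb P(X_0\in\mathcal B)$.

In case (b), the bound holds for at least one $\tau$. Let $W=\bigcup_jB(z_j,2r_0)$. Subtracting from $\rho_\tau$ an $O(at^d)$ multiple of a fixed smooth bump supported outside $W$ gives a probability density. It lies in $\mathcal D_\beta$ because $at^{-\beta}\to0$.

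*Step 4: fixed sample size.* The event $\mathcal B$ depends only on the points in $W$. Consider a probability density that gives $W$ mass $\gamma\le1/2$. Restricted to $W$, the law of $n$ independent samples has density
$$\frac{\mathbb P(\mathrm{Poisson}(n(1-\gamma))=n-N_W)}{\mathbb P(\mathrm{Poisson}(n)=n)}$$
with respect to the law of the Poisson process, where $N_W$ is the number of samples in $W$. By Stirling's formula, this is bounded by an absolute constant. Hence the bounds of Step 3 hold for our sampling model up to a constant factor. Let $n\to\infty$ and then $P\to\infty$. ∎

*Proof of Theorem 2.3.* Fix $\Lambda\ge1$. For a label $z_j$ of class $i$ and another class $i'$, let
$$U=(s_iu_i-b_i)-(s_{i'}u_{i'}-b_{i'}).$$
By linearity, $U$ is the scalar minimizer for a vector $V$ determined by the local data. We have $V_j=\max V$, and $V$ is not constant. So $N$ is positive and does not involve $R_j$. With $Z=\sum_{l\ne j}1/R_l$,
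$$\frac1N\sum_l\pi_lV_l=\frac{V_j}N-\frac{R_j}{1+ZR_j}.$$
On a regular $X$, Proposition 2.2 shows that $U$ has one strict sign throughout $\{|x|_\Gamma\ge\delta\}$, unless
$$\Big|\frac{V_j}N-\frac{R_j}{1+ZR_j}\Big|\le C\delta^{2-d}. \tag{A.16}$$

For $0<R\le\Lambda\min_{l\ne j}R_l$, the derivative of $R/(1+ZR)$ is at least $(m\Lambda)^{-2}$. The values of $R_j$ in this range that satisfy (A.16) therefore form an interval of length at most $2C\delta^{2-d}(m\Lambda)^2$. This interval is determined by the local data and the other resistances. Let $I_j$ be the union of these intervals over $i'\ne i$, and apply Proposition 2.4.

Suppose that $X$ is regular and $\mathcal B$ does not occur. Choose $j$ with $R_j$ minimal, and let $i$ be its class. Each of the $k-1$ score differences has a constant strict sign on $\{|x|_\Gamma\ge\delta\}$. If all are positive, every other class is absent there. Otherwise class $i$ is absent there. In both cases $\mathrm{Lost}_\delta$ occurs, which proves (a) and (b).

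If $\tilde w=w$ and the constraints are hard, then all $R_j\asymp n\varepsilon^2$. For a suitable constant $\Lambda$, every $j$ then satisfies $R_j\le\Lambda\min_{l\neq j}R_l$. All pairwise score differences have constant strict signs, so one class wins everywhere on $\{|x|_\Gamma\ge\delta\}$. ∎

## A.4 Proofs for Section 3

Here $\tilde w=w$ and $\lambda_j=\infty$. We bound a variance by a fourth moment of the gradient, as is done in stochastic homogenization (Gloria & Otto, 2011).

**Lemma A.4.** *For every regular $X$ there is a function $H\ge0$ such that, for $y\notin X$ with $|y|_\Gamma\ge C_*\varepsilon$ and for $t\ge C_*\varepsilon$,*
$$n\varepsilon^2\,|\bar u(X\cup\{y\})-\bar u(X)|\lesssim\frac{H(y)}n,\qquad\int_{t\le|y|_\Gamma\le2t}H^2\lesssim t^{4-3d},\qquad\int_{t\le|y|_\Gamma\le2t}H\lesssim t^{2-d}.$$

*Proof.* Put $H(y)=1+\varepsilon^{-d}\sum_j\|DG_j\|^2_{2,B(y,2\varepsilon)}$. The integral bounds follow from (A.4), Fubini's theorem and Cauchy–Schwarz.

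For a function $v$ on $X$, the least energy needed to extend it to $y$ is
$$\sigma(v)=\min_{a}\frac1{n^2\varepsilon^2}\sum_{x\in X}w_{xy}(v(x)-a)^2\lesssim\frac1{n\varepsilon^d}\|Dv\|_{2,B(y,2\varepsilon)}^2.$$
For the inequality, take $a$ to be the mean of $v$ on $B(y,3\varepsilon/2)$, which contains the cells of all neighbors of $y$.

Work with one coordinate, and let $u$ and $u^+$ be the solutions on $X$ and $X\cup\{y\}$. The symbols $\mathcal E$ and $\nu$ continue to refer to $X$. Minimality gives
$$\mathcal E(u^+)+\sigma(u^+)\le\mathcal E(u)+\sigma(u),\qquad \mathcal E(u)\le\mathcal E(u^+).$$
Hence $\sigma(u^+)\le\sigma(u)\lesssim(n\varepsilon^2)^{-2}H(y)/n$, by (A.11).

Let $h$ vanish on $\Gamma$ and satisfy $\mathcal E(h,\varphi)=\nu(\varphi)$ for all $\varphi$ vanishing on $\Gamma$. Then $h\ge0$, so its fluxes $\alpha_j$ into the labels are nonnegative and sum to one. Thus $h+\sum_j\alpha_jG_j$ is constant, and $\sigma(h)\lesssim H(y)/n$. We have
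$$\nu(u^+)-\nu(u)=\mathcal E(h,u^+-u)=\mathcal E(h,u^+).$$
Test the equation for $u^+$ with the optimal extension of $h$. This shows that $\mathcal E(h,u^+)$ is minus the contribution of the edges at $y$. Therefore
$$|\nu(u^+)-\nu(u)|\le\sqrt{\sigma(h)\sigma(u^+)}\lesssim\frac{H(y)}{n^2\varepsilon^2}.$$
Finally, if $y\notin\bigcup_jB_j$, including $y$ in the average changes it by $O(1/(n^2\varepsilon^2))$. This follows from (A.4) and (A.11) on $X\cup\{y\}$, which is regular with tolerance $2\vartheta$. ∎

*Proof of Theorem 3.1.* Let $b_{\hat\rho}$ denote the output of Algorithm 1 with input $\hat\rho$. Then $b_\rho$ is the conditional mean of $\bar u(X)$ given the local data.

With probability tending to one, $n'/n=1-o(1)$, and the number of observed samples in each cube $Q$ differs from its mean by at most $\frac14\vartheta n|Q|\inf_{\rho\in\mathcal D}\min\rho$. We condition on such local data.

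Suppose $\hat\rho\in\mathcal D$ and $\hat\rho-\rho=o(1)$ on $\{|x|_\Gamma\le r\}$. Complete the local data with $n'-1$ independent points, each drawn from either $\rho$ or $\hat\rho$ conditioned on $\{|x|_\Gamma>r\}$. By Chernoff's inequality, the resulting set is regular, relative to a convex combination of $\rho$ and $\hat\rho$, except with probability at most $n^{-10}$. Since $|\bar u|\le1$, these exceptions contribute $o(1)$ below.

*Step 1: known density.* The Efron–Stein inequality (Efron & Stein, 1981) states that $\operatorname{Var}F\le\sum_i\mathbb E|F-F_i|^2$ when $F$ is a function of independent variables and $F_i$ does not depend on the $i$th. Take $F=\bar u(X)$, and obtain $F_i$ by deleting the $i$th unobserved point. Summing Lemma A.4 over dyadic shells gives
$$(n\varepsilon^2)^2\,\mathbb E\big[|\bar u(X)-b_\rho|^2\,\big|\,\text{local data}\big]\lesssim\frac1{nr^{3d-4}}+o(1)\to0. \tag{A.17}$$
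Also $p=(n^2\varepsilon^2)^{-1}\sum_jd_j(y_j-\bar y_{\rm w})G_j$. Estimates (A.4), (A.11) and (A.17) now give the first assertion of (a).

*Step 2: unknown density.* For each $j$ and each multi-index $|\alpha|\le d-2$, consider the moment
$$r^{-d}\int_{B(z_j,r)}\Big(\frac{x-z_j}r\Big)^\alpha\rho(x)\,dx.$$
Its empirical version is a function of the local data and has variance $\lesssim1/(nr^d)$. Choose $\hat\rho\in\mathcal D_\beta$ to minimize the largest discrepancy from these empirical moments, up to an error $(nr^d)^{-1/2}$. Taking the first admissible member of a countable uniformly dense subset of $\mathcal D_\beta$ makes this choice measurable. The moments of $\hat\rho-\rho$ are then $O_{\mathbb P}((nr^d)^{-1/2})$, uniformly in $\rho$.

Put $\beta_0=\min(\beta,d-1)>d-2$. The Taylor polynomial of degree $d-2$ of $\hat\rho-\rho$ at $z_j$ has remainder $O(|x-z_j|^{\beta_0})$. On polynomials of this degree, the moments over the unit ball define a norm. Equivalence of norms gives
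$$|\hat\rho(x)-\rho(x)|\lesssim A_n\big(1+|x|_\Gamma/r\big)^{d-2}+|x|_\Gamma^{\beta_0},\qquad A_n=r^{\beta_0}+O_{\mathbb P}\big((nr^d)^{-1/2}\big).$$
In particular, $\hat\rho-\rho\to0$ in probability, uniformly on $\{|x|_\Gamma\le r\}$.

The two conditioned densities differ by at most $C(|\hat\rho-\rho|+r^d)$. Change the law of the $n'$ points from one to the other, one point at a time. Each step changes the expectation by the mean of an integral of $\bar u(X'\cup\{y\})-\bar u(X')$ against this difference, where $X'$ is the set of other vertices. Lemma A.4, summed over the dyadic scales $t\ge r$ up to the diameter of $\mathbb T$, yields
$$n\varepsilon^2|b_{\hat\rho}-b_\rho|\lesssim\sum_tt^{2-d}\big(A_n(t/r)^{d-2}+t^{\beta_0}+r^d\big)+o(1)\lesssim1+A_nr^{2-d}\log\frac1r.$$
The last term tends to zero in probability under the hypotheses of (b). Together with (A.17), this shows in both cases that
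$$n\varepsilon^2|\bar u(X)-b|\le C\quad\text{with probability tending to one.} \tag{A.18}$$

*Step 3: every class appears.* On a regular $X$ satisfying (A.18), estimates (A.6) and (A.11) give
$$n\varepsilon^2(u-b)=\Big(\frac{d_j}n(y_j-\bar y_{\rm w})+o(1)\Big)g_j+O(1)\qquad\text{on }B_j.$$
Every class has a label, so the coordinates of $\bar y_{\rm w}$ are bounded below by a positive constant. In the vector multiplying $g_j$, the coordinate of the class of $z_j$ therefore exceeds all others by a positive constant. That class is chosen wherever $g_j$ exceeds a fixed level.

By Lemma A.3 with a small fixed $t$, this happens at $\gtrsim nt^d$ vertices with $|x|_\Gamma\ge t/2$. Taking $\delta_0=t/2$ completes the proof. ∎
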